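# From Floor to Ceiling: Support Mismatch with Unboundedly Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2026) prove that a Bayes in-context predictor with finite frozen support has risk converging to the approximation floor $\varepsilon^2$, the error of the KL-closest task. We determine what remains of this law when neither the number of tasks nor the dimension is bounded. The model is isotropic linear-Gaussian regression with correctly specified noise variance $\sigma^2$. Put $s=\varepsilon^2/\sigma^2$. Over countable priors whose closest task has error $\varepsilon^2$, the set of possible limits of the risk is exactly $[0,\sigma^2(e^s-1)]$. When the risk is not required to converge, its worst-case limit superior is asymptotic to $\sigma^2(2s/3)^{3/4}$ as $s\to0$ and to $\sigma^2e^{1+s}$ as $s\to\infty$. The upper bounds need no entropy or boundedness condition. Given a lower bound on the weight of the closest task, they are uniform in support size and dimension. In the matching examples, that task may hold 99% of the prior mass, and all competitors share one positive KL gap and one Chernoff rate.

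## 1 Introduction

In-context learning (ICL) allows a pretrained model to solve a task from examples placed in its prompt (Brown et al., 2020). A common idealization is Bayesian prediction under a task prior fixed during pretraining (Xie et al., 2022; Raventós et al., 2023).

Liu et al. (2026) analyze this idealization when the prior has $M$ tasks and omits the true one. Their Theorem 3 gives $|R_k^\pi-\varepsilon^2|\le Ce^{-k\rho}$ at context length $k$, and their Corollary 4 gives $R_k^\pi\le2\varepsilon^2$ after a crossover. The constant $C$ is a sum over competitors, so the guarantee begins only when $k$ is of order $\log M/\rho$. They list large supports among the limitations of their analysis. Pretraining may supply more tasks than a prompt can distinguish, which leads us to ask:

> *How much of the floor law holds independently of the number of tasks?*

For linear-Gaussian regression we obtain the following answer.

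> *The floor no longer determines the plateau. It determines a ceiling, $\sigma^2(e^{\varepsilon^2/\sigma^2}-1)$, and every plateau between zero and that ceiling occurs.*

**Scope and object.** We study the exact, untempered posterior mean. The covariate law and the noise model are correct, and the true regression function is linear. The only misspecification is that the true task is missing from the prior.

**Contributions.**

1. **Exact range of plateaus (Theorem 1).** The long-run average of $\log(1+R_k^\pi/\sigma^2)$ is at most $s$. Every limit that this inequality permits is attained by a countable prior.
2. **Sharp asymptotics for peaks (Theorem 2).** We find the worst-case $\limsup_kR_k^\pi$, including its leading constant, as $s\to0$ and as $s\to\infty$.
3. **A lower bound on the crossover (Corollary 3).** For small or large $s$, a delay of order $\log M$ is necessary even when the closest task has almost all the prior mass.

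**Relation to classical misspecified Bayes.** Concentration at the KL minimizer is proved under domination, entropy or testing conditions (Berk, 1966; Kleijn and van der Vaart, 2006). Prior mass alone controls time-averaged log-loss (Barron, 1999). That bound does not transfer directly to squared risk, because a mixture with a small distant component has small log-loss and a large error in its mean. Our main step shows that Gaussian-design posteriors satisfy identities that permit the transfer, with the optimal conversion function.

## 2 Related Work

**Inconsistency under misspecification.** The closest precedent is Grünwald and Langford (2007). In classification, they construct countable priors under which Bayes stays worse than the best supported classifier. They also bound its time-averaged error by the binary entropy of the best error. Grünwald and van Ommen (2017) demonstrate inconsistency empirically in linear regression with a wrong noise model. They explain it by mixtures that predict better, in log-loss, than any of their components. Our plateau examples use this mechanism, together with slowly decaying weights as in Grünwald and Langford. To our knowledge, the sharp squared-risk laws are new.

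**Tempered posteriors.** Entropy-free oracle inequalities are known for exponential weights in fixed design (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008) and for fractional posteriors (Bhattacharya et al., 2019). These results raise the likelihood to a power below one.

**Spin-glass methods.** Barbier et al. (2021) compute the error of mismatched Bayesian regression with a Gaussian prior. Huleihel and Merhav (2013) study mismatched estimation of random codewords. We optimize over priors, using standard tools from this area:

- the integration-by-parts identities of Ghirlanda and Guerra (1998);
- cavity interpolation (Talagrand, 2011);
- the generalized random energy model (Derrida, 1985).

The sign argument in Lemma 7 plays the role that overlap synchronization plays in Mourrat (2021), but it needs no ultrametricity.

## 3 Problem Setup

**Task and data model.** Tasks are vectors in $\ell^2$, which contains every $\mathbb R^d$. The context is $D_k=\{(x_i,y_i)\}_{i\le k}$, with
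$$y_i=x_i\cdot\theta^*+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2).$$
The coordinates of $x_i$ are standard Gaussian, and all these Gaussian variables are independent. For each task $\theta$, the series $x_i\cdot\theta$ converges almost surely.

**Frozen prior and prediction risk.** The prior is $\pi=\sum_jw_j\delta_{\theta_j}$, with finite or countable support. The Bayes predictor is $x\mapsto x\cdot\hat\theta_k$, where $\hat\theta_k$ is the posterior mean. Its noiseless risk is
$$R_k^\pi=\mathbb E\|\hat\theta_k-\theta^*\|^2 .$$

**Key quantities.** The KL divergence from the truth to task $j$ is $\|\theta_j-\theta^*\|^2/(2\sigma^2)$. Fix $s>0$ and $w\in(0,1)$. Let $\mathcal P(s,w)$ be the class of priors having a closest task $i^*$ with
$$\varepsilon^2:=\|\theta_{i^*}-\theta^*\|^2=s\sigma^2,\qquad w_{i^*}\ge w.$$

Our upper bounds hold on all of $\mathcal P(s,w)$. Our examples satisfy the following additional condition.

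**Assumption A (Uniform separation).** *There is $q>s$ such that, for all $j\ne i^*$, the vector $\theta_j-\theta^*$ has squared norm $q\sigma^2$ and is orthogonal to $\theta_{i^*}-\theta^*$.*

Under Assumption A, the log-likelihood ratio of $i^*$ against $j$ has the same law for every $j\neq i^*$. It has mean $(q-s)/2$ and finite exponential moments near zero. For finite support, Theorem 3 of Liu et al. therefore gives
$$|R_k^\pi-\varepsilon^2|\le C_0\Big[\frac{1-w}{w}e^{-ku}+(M-1)e^{-kI}\Big],$$
with $C_0,u,I>0$ depending only on $s,q,\sigma$. The factor $M-1$ is the only obstacle to extending their conclusion to our examples.

## 4 Main Results

### 4.1 The Exact Range of Plateaus

**Theorem 1 (Exact ceiling).** *Fix $s>0$ and $w\in(0,1)$, and let $k_0=\lceil4s\rceil+9$.*

*(a) The risks satisfy*
$$\limsup_{K\to\infty}\ \sup_{\pi\in\mathcal P(s,w)}\ \frac1K\sum_{k=k_0}^K\log\Big(1+\frac{R_k^\pi}{\sigma^2}\Big)\le s .$$
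*In particular, $\liminf_kR_k^\pi\le\sigma^2(e^s-1)$ for every $\pi\in\mathcal P(s,w)$.*

*(b) For every $L\in[0,e^s-1]$, some $\pi\in\mathcal P(s,w)$ satisfying Assumption A has $R_k^\pi\to\sigma^2L$.*

For example, a floor of $5\sigma^2$ is compatible with a plateau at $147\sigma^2$. It is also compatible with a plateau at zero, in which case the predictor converges to the omitted task.

*Proof sketch.* Let $a$ be the empirical inner product between the noise and the prediction error of a posterior draw, in units where $\sigma=1$. Gaussian integration by parts identifies the mean posterior variance with $a/(1-a)$ whenever $a$ concentrates. This makes the risk accessible through the marginal likelihood.

The same calculation with several posterior draws fixes the sign of an interpolation. It shows, for tasks at nearly equal distance from the truth, that the next example costs at least $\frac12\log(1+R)$ in excess log-loss when the risk is $R$. Concentration of $a$ may fail at the true noise level, so we apply this bound at slightly smaller levels and pass to the limit by convexity. The total cost of $K$ examples is at most $Ks/2+\log(1/w)$, which gives (a).

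For (b), we surround a point at squared distance $L\sigma^2$ from the truth with infinitely many orthogonal perturbations. Appendices A–D give the full proof. □

### 4.2 Peaks at Individual Context Lengths

Theorem 1 controls averages over $k$. The risk at particular lengths can be larger. Define
$$\Psi(s)=\sup_{\pi\in\mathcal P(s,w)}\ \limsup_{k\to\infty}R_k^\pi/\sigma^2 .$$

**Theorem 2 (Sharp peak asymptotics).** *Fix $w\in(0,1)$.*

*(a) For every $\pi\in\mathcal P(s,w)$ and $k>2s+4$,*
$$1+\frac{R_k^\pi}{\sigma^2}\le w^{-2/k}\Big(1-\frac{2(1+s)}{k-2}\Big)^{-(k-2)/2}.$$
*The right side tends to $e^{1+s}$. If $s<1/2$, then also*
$$\limsup_{k\to\infty}\ \sup_{\pi\in\mathcal P(s,w)}\frac{R_k^\pi}{\sigma^2}\le\frac{(2s/3)^{3/4}}{(1-\sqrt{2s})^2}.$$

*(b) Both bounds are asymptotically sharp, even among priors satisfying Assumption A:*
$$\Psi(s)\sim(2s/3)^{3/4}\quad(s\to0),\qquad\qquad\Psi(s)\sim e^{1+s}\quad(s\to\infty).$$

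For a small floor, plateaus are thus at most $(1+o(1))\varepsilon^2$, while a single prior can return to risk of order $\sigma^{1/2}\varepsilon^{3/2}$ infinitely often. For a large floor, the worst peaks exceed the worst plateau by a factor tending to $e$.

*Proof sketch.* First-moment bounds confine the norm of a posterior draw and its statistic $a$, which gives (a). For (b), tasks are the leaves of a tree with orthogonal edges, and the branching numbers are tuned to one context length. One level suffices as $s\to0$. To approach the constant $e$ as $s\to\infty$, we let the number of levels grow. Trees tuned to rapidly increasing lengths are then combined into one prior. Details are in Appendix E. □

### 4.3 Crossover Boundary

**Corollary 3 (The logarithmic delay is necessary).** *Fix $A>1$ and $w\in(0,1)$. For every sufficiently small $s$ and every sufficiently large $s$, there are constants $q>s$ and $C$ with the following property. For all large $k$, some finite prior in $\mathcal P(s,w)$ satisfies Assumption A with this $q$, has $\log M\le Ck$, and has $R_k^\pi>A\varepsilon^2$.*

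The KL gap, the Chernoff rate and the weight of the closest task stay fixed in this family. Hence the $\log M$ term in the crossover of Liu et al. cannot be removed, even if their factor 2 is replaced by a larger absolute constant.

## 5 Discussion

**What is settled.** In isotropic linear-Gaussian regression, Theorem 1 describes exactly which plateaus are compatible with a given positive floor. Theorem 2 identifies the largest recurrent peaks in both extreme regimes.

**Reading a plateau.** Liu et al. propose a plateau as the first sign of support mismatch. Without control of the support size, a limiting risk $R$ implies $\varepsilon^2\ge\sigma^2\log(1+R/\sigma^2)$, and this inference cannot be improved. It gives no upper bound on $\varepsilon^2$.

## 6 Limitations

The proofs rely on Gaussian covariates and Gaussian noise of known variance. The countable examples are infinite-dimensional. Truncation reproduces any finite part of their risk curves to arbitrary accuracy, but the resulting support size and dimension grow at least exponentially with the horizon.

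Theorem 1(a) comes without a convergence rate. We do not determine $\Psi(s)$ at intermediate $s$, where our results give $e^s-1\le\Psi(s)\le e^{1+s}-1$. We report no experiments and make no claim about trained language models.

## A Reductions

After translation and scaling, $\theta^*=0$ and $\sigma=1$. Then $y\sim\mathcal N(0,I_k)$ is independent of the design $X$. Write $h=X\theta$ and $q=\|\theta\|^2$. The likelihood ratio of $\theta$ against the truth is $e^{y\cdot h-|h|^2/2}$. It has mean one, and for a fixed task it equals $\exp(-kq/2+O_P(\sqrt k))$.

Brackets $\langle\cdot\rangle$ denote averages over independent posterior draws $\theta^1,\theta^2,\dots$. We put $q_{lm}=\theta^l\cdot\theta^m$, so that $R_k^\pi=\mathbb E\langle q_{12}\rangle$.

**Lemma 4 (Posterior moments).** *If $\pi\in\mathcal P(s,w)$, $p\ge1$ and $k>2p(2+s)$, then*
$$\mathbb E\langle(1+q)^p\rangle\le w^{-2p/k}\Big(1-\frac{2p(1+s)}{k-2p}\Big)^{-(k-2p)/2}.$$

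*Proof.* We have $\mathbb E[e^{-|y-h|^2/2}\mid y]\le(1+q)^{-k/2}$. Hence
$$N=\int(1+q)^{k/2}e^{-|y-h|^2/2}\,d\pi$$
has mean at most one. Put $Q=|y-X\theta_{i^*}|^2\sim(1+s)\chi^2_k$. Keeping only task $i^*$ in the posterior denominator gives
$$\langle(1+q)^p\rangle\le\langle(1+q)^{k/2}\rangle^{2p/k}\le(N/w)^{2p/k}e^{pQ/k}.$$
Apply Hölder's inequality with exponents $k/(2p)$ and $k/(k-2p)$, and evaluate the chi-square moment generating function. □

**Bounded finite priors suffice.** For $B>s$, let $\pi^B$ be $\pi$ conditioned on $\{q\le B\}$. This prior is still in $\mathcal P(s,w)$. Convexity of the squared norm and Lemma 4 with $p=2$ give, for $k\ge k_0$,
$$R_k^\pi\le R_k^{\pi^B}+\mathbb E\langle q\mathbf 1\{q>B\}\rangle\le R_k^{\pi^B}+C(s,w)/B.$$
At each fixed $k$, the risk of a bounded prior is the limit of the risks of its finite truncations, by bounded convergence. It therefore suffices to prove the asymptotic upper bounds uniformly over finite priors with $q\le B$, for each fixed $B$.

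In the rest of this appendix and in Appendices B and C, priors are finite and supported on $\{q\le B\}$. They need not lie in $\mathcal P(s,w)$. Constants may depend on $B$, but not on the prior or on $k$.

**Constant responses.** Rotate $\mathbb R^k$ so that $y=\tau\mathbf 1$. This preserves the law of $X$. The original model corresponds to $\tau=\tau_k$, where $k\tau_k^2\sim\chi_k^2$ is independent of $X$. We also use deterministic values of $\tau$. Define
$$a(\theta)=\frac1k\sum_{i\le k}h_i,\qquad\Lambda_k(\tau)=\frac1k\log\int e^{k\tau a-|h|^2/2}\,d\pi,\qquad\lambda_k(\tau)=\mathbb E_X\Lambda_k(\tau).$$
Then $\Lambda_k'=\langle a\rangle$ and $\Lambda_k''=k\langle(a-\langle a\rangle)^2\rangle$. With a fresh covariate $x$, put
$$\Delta_k(\tau):=(k+1)\lambda_{k+1}(\tau)-k\lambda_k(\tau)=\mathbb E\log\big\langle e^{\tau x\cdot\theta-(x\cdot\theta)^2/2}\big\rangle .$$

The posterior reweights the prior by a decreasing function of $|y-h|$. By Chebyshev's association inequality, posterior moments of $|y-h|$ are at most the corresponding prior moments. Thus
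$$\mathbb E\langle|\tau-a|^p\rangle\le\mathbb E\big\langle(|y-h|/\sqrt k)^p\big\rangle\le C_p(1+\tau)^p.\tag{1}$$
For $\tau\in[0,2]$ we also have
$$\operatorname{Var}\Lambda_k(\tau)\le C/k,\qquad|\lambda_k'(\tau)|\le C,\qquad-B/2\le\Delta_k(\tau)\le2.\tag{2}$$
The first bound follows from (1) and the Gaussian Poincaré inequality, since $|\nabla_X(k\Lambda_k)|^2\le B\langle|y-h|^2\rangle$. The second follows from (1). The third follows from Jensen's inequality and $\tau u-u^2/2\le\tau^2/2$.

## B The Risk in Terms of One Posterior Draw

In the next two lemmas the prior may depend on $k$, and limits may be taken along a subsequence.

**Lemma 5 (Localization).** *Let $U$ be convex near $\tau_0\in(0,2)$. Suppose that $\limsup\lambda_k\le U$ pointwise near $\tau_0$ and that $\lambda_k(\tau_0)\to U(\tau_0)$. Let $\tau\to\tau_0$ in probability, independently of $X$. Then, for every $\gamma>0$,*
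$$\mathbb E\big\langle\mathbf 1\{a\notin[U_-'(\tau_0)-\gamma,\ U_+'(\tau_0)+\gamma]\}\big\rangle\to0 .$$

*Proof.* By (2), $\Lambda_k(\tau+\mu)=\lambda_k(\tau_0+\mu)+o_P(1)$ for each small $\mu$. Put $c=U_+'(\tau_0)+\gamma$. For $\mu>0$,
$$\langle\mathbf 1\{a>c\}\rangle\le\exp\big(k[\Lambda_k(\tau+\mu)-\Lambda_k(\tau)-\mu c]\big).$$
For small fixed $\mu$, the square bracket is at most $-\mu\gamma/2+o_P(1)$. The lower tail is handled in the same way with $\mu<0$. □

Let $\bar x=k^{-1}\sum_ix_i\sim\mathcal N(0,I/k)$. It is independent of the vectors $x_i-\bar x$, and $a=\bar x\cdot\theta$. The posterior exponent equals
$$k(\tau a-a^2/2)-\tfrac12\sum_i((x_i-\bar x)\cdot\theta)^2,$$
so its gradient in $\bar x$ is $k(\tau-a)\theta$. Write $a_l=a(\theta^l)$. Let $\chi$ be bounded and Lipschitz, and let $f=f(\theta^1,\dots,\theta^n)$ not depend on $X$. Gaussian integration by parts in $\bar x$ gives
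$$\mathbb E\langle a_1\chi(a_1)f\rangle=\frac1k\mathbb E\langle q_{11}\chi'(a_1)f\rangle+\mathbb E\Big\langle\chi(a_1)f\Big[\sum_{l=1}^n(\tau-a_l)q_{1l}-n(\tau-a_{n+1})q_{1,n+1}\Big]\Big\rangle.\tag{3}$$

Define
$$\nu(a)=\frac{a}{\max\{1-a,\ 1/(B+1)\}}.$$
This function is increasing, Lipschitz and greater than $-1$. It satisfies $\nu(v/(1+v))=v$ for $0\le v\le B$.

**Lemma 6 (Risk formula).** *Take $\tau=\tau_k$.*

*(i) $R_k^\pi\le\mathbb E\langle q-\nu(a)\rangle+O(k^{-1/4})$.*

*(ii) Suppose all tasks have the same fixed squared norm $q$. Suppose also that the hypotheses of Lemma 5 hold at $\tau_0=1$, with $U'(1)=v/(1+v)$ for some $v\ge0$. Then $R_k^\pi\to q-v$.*

*Proof.* Put $\bar a=\langle a\rangle$ and $V=\langle q_{11}-q_{12}\rangle\in[0,B]$. The density of $\tau_k$ is proportional to $\tau^{k-1}e^{-k\tau^2/2}$. Integration by parts in $\tau$ gives
$$k\,\mathbb E\langle(a-\bar a)^2\rangle=\mathbb E\Lambda_k''(\tau_k)=\mathbb E\Big[\bar a\Big(k\tau_k-\frac{k-1}{\tau_k}\Big)\Big]=O(\sqrt k).$$
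The last step uses (1) and $\mathbb E(k\tau_k-(k-1)/\tau_k)^2\le3k$ for $k\ge3$.

Apply (3) with $n=1$ and $f=1$. On its right side, replace $a_1,a_2$ by $\bar a$ and $\tau_k$ by 1. By (1) and Cauchy–Schwarz,
$$\mathbb E\langle a\chi(a)\rangle=\mathbb E[\chi(\bar a)(1-\bar a)V]+O(k^{-1/4}).\tag{4}$$

For (i), take $\chi(a)=1/\max\{1-a,1/(B+1)\}$. Then $\chi(a)(1-a)\le1$, so $\mathbb EV\ge\mathbb E\langle\nu(a)\rangle-O(k^{-1/4})$. Now use $R_k^\pi=\mathbb E\langle q\rangle-\mathbb EV$.

For (ii), Lemma 5 and (1) give $\bar a\to v/(1+v)$ in $L^1$. Equation (4) with $\chi=1$ then gives $\mathbb EV\to v$. □

## C The Cost of One More Example

For $\bar q\le B$, define
$$H_{\bar q}(a)=\log\big(1+(\bar q-\nu(a))_+\big).$$
This function is bounded, Lipschitz and nonincreasing.

**Lemma 7 (Cavity inequality).** *There is a bounded nondecreasing function $\omega$, depending only on $B$, with $\omega(0+)=0$ and the following property. Suppose the prior is supported on $\{\bar q-\eta\le q\le\bar q\}$, where $\bar q\le B$. Fix $\tau\in[1/2,1]$, and put $\alpha=\mathbb E\langle a\rangle$ and $\delta^2=\mathbb E\langle(a-\alpha)^2\rangle$. Then*
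$$-2\Delta_k(\tau)\ge H_{\bar q}(\alpha/\tau)-\omega(\delta+\eta).$$

*Proof.* In this proof, $o(1)$ tends to zero with $\delta+\eta$, uniformly in everything except $B$. Since $\Delta_k$ and $H_{\bar q}$ are bounded, only small $\delta+\eta$ needs attention.

**1. The mean overlap.** Let $\rho=\mathbb E\langle q_{12}\rangle\in[0,\bar q]$ and $v=\bar q-\rho$. Equation (3) with $n=1$ and $\chi=f=1$ gives
$$\alpha=(\tau-\alpha)v+o(1).\tag{5}$$
Thus $\tau-\alpha=\tau/(1+v)+o(1)$ is bounded away from zero. Also $\nu(\alpha/\tau)=v+o(1)$, so $H_{\bar q}(\alpha/\tau)=\log(1+\rho)+o(1)$.

**2. Interpolation.** Take a fresh covariate $x$ and an independent $z\sim\mathcal N(0,1)$. For $r\in[0,1]$, set
$$T=1+(1-r)v,\qquad b(\theta)=\tau-\sqrt r\,x\cdot\theta-\sqrt{(1-r)\rho}\,z,$$
$$G=T^{-1/2}e^{-b^2/(2T)},\qquad u=b/T .$$
Let $\varphi(r)=\mathbb E\log\langle G\rangle$, and let $\langle\cdot\rangle_r$ be the posterior reweighted by $G$. At the endpoints,
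$$\varphi(1)=\Delta_k(\tau)-\frac{\tau^2}2,\qquad\varphi(0)=-\frac12\log(1+v)-\frac{\tau^2+\rho}{2(1+v)} .$$

Put $c_{lm}=q_{lm}-\rho$ and $u_l=u(\theta^l)$. The covariance of $b(\theta^l)$ and $b(\theta^m)$ has $r$-derivative $c_{lm}$, and $\partial_TG=\frac12\partial_b^2G$. Gaussian integration by parts therefore gives
$$\varphi'(r)=\tfrac12\mathbb E\big\langle(q_{11}-\bar q)(u_1^2-1/T)\big\rangle_r-\tfrac12\mathbb E\langle c_{12}u_1u_2\rangle_r .\tag{6}$$
Since $G$ decreases in $|b|$, the association inequality gives $\mathbb E\langle|u|^p\rangle_r\le\mathbb E\langle|b|^p\rangle\le C_p$. The first term of (6) is consequently $O(\eta)$.

**3. Concentration survives reweighting.** Given $(x,z)$, the measure $\langle\cdot\rangle_r$ is the posterior of the prior proportional to $G\,d\pi$. Hence (1) and (3) apply to it.

We have $G\le1$ and, by Jensen's inequality, $\mathbb E[-\log\langle G\rangle]\le C$. Splitting on the event $\{\langle G\rangle\ge e^{-\ell}\}$ gives, for every $\ell>0$,
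$$\mathbb E\langle\min\{|a-\alpha|,1\}\rangle_r\le e^\ell\delta+C/\ell .$$
Together with (1), this yields $\mathbb E\langle(a-\alpha)^2\rangle_r=o(1)$.

In (3) for $\langle\cdot\rangle_r$, take $\chi=1$, and replace each $a_l$ by $\alpha$ and $q_{11}$ by $\bar q$. Use (5) and divide by $\tau-\alpha$. For $n\le3$ and $f$ with $\mathbb E\langle f^2\rangle_r\le C$, we obtain
$$\mathbb E\Big\langle f\Big(\sum_{l=2}^nc_{1l}-nc_{1,n+1}\Big)\Big\rangle_r=o(1).\tag{7}$$
Here $f$ may depend on $(x,z)$.

**4. The sign.** Define
$$A_1=\mathbb E\langle u_1u_2c_{12}\rangle_r,\qquad A_2=\mathbb E\langle u_1u_2c_{13}\rangle_r,\qquad A_3=\mathbb E\langle u_1u_2c_{34}\rangle_r .$$
Equation (7) with $n=2$ and $f=u_1u_2$ gives $A_1=2A_2+o(1)$. With $n=3$ and $f=u_2u_3$, it gives $2A_2=3A_3+o(1)$. Therefore
$$0\le\mathbb E\big\|\langle u\theta\rangle_r-\langle u\rangle_r\langle\theta\rangle_r\big\|^2=A_1-2A_2+A_3=\tfrac13A_1+o(1).$$
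By (6), $\varphi(1)\le\varphi(0)+o(1)$. Since $\tau\le1$,
$$\begin{aligned}-2\Delta_k(\tau)&\ge\log(1+v)+\frac{\tau^2+\rho}{1+v}-\tau^2-o(1)\\&\ge\log(1+v)+\frac{1+\rho}{1+v}-1-o(1)\ \ge\ \log(1+\rho)-o(1).\end{aligned}$$
The last inequality uses $\zeta-1\ge\log\zeta$. Step 1 completes the proof. □

## D Proof of Theorem 1

### D.1 Upper Bound

Take any sequence of finite priors $\pi_K\in\mathcal P(s,w)$ with $q\le B$. Pass to a subsequence along which the averages in the theorem converge to their limit superior.

**1. Shells.** Fix an integer $J$ and put $\eta=B/J$. Shell $j$ consists of the tasks with $(j-1)\eta<q\le j\eta$. Let $p_j$ be its prior mass. A superscript $j$ refers to the prior conditioned on that shell.

By (2) and the Arzelà–Ascoli theorem, we may pass to a further subsequence on which the nonempty shells are fixed and
$$\frac{\log p_j}K\to g_j\in[-\infty,0],\qquad\frac kK\lambda_k^j(\tau)\to\Phi_j(t,\tau)\quad\text{for }k=\lceil tK\rceil .$$
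Each $\Phi_j$ is Lipschitz on $[0,1]\times[0,2]$, convex in $\tau$, and zero at $t=0$. For $t>0$, let $a_j(t,\tau)$ be its left derivative in $\tau$ divided by $t$.

Set
$$\Phi(t)=\max_j[g_j+\Phi_j(t,1)],$$
and call $j$ *active* at $t$ if it attains the maximum. We have $\Phi(0)=0$. Keeping only task $i^*$ in its shell shows that $\Phi(1)\ge-s/2$.

**2. The risk at a given time.** Fix $t>0$ and take $\tau=\tau_k$. By (2), the inactive shells have posterior mass tending to zero in probability. By Lemma 5, the posterior within shell $j$ asymptotically has $a\ge a_j(t,1)-\gamma$, for every $\gamma>0$. Since $q-\nu(a)\le B+1$, Lemma 6(i) gives
$$\limsup_K\log\big(1+R^{\pi_K}_{\lceil tK\rceil}\big)\le\max_{j\text{ active}}H_{j\eta}(a_j(t,1)).\tag{8}$$

**3. The slope of each shell.** A convex function has at most countably many points of nondifferentiability. By Fubini's theorem, for almost every $\tau\in[1/2,1)$, the function $\Phi_j(t,\cdot)$ is differentiable at $\tau$ for almost every $t$.

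At such a pair $(t,\tau)$, Lemma 5 and (1) show that the quantities in Lemma 7, for shell $j$, satisfy $\alpha\to a_j(t,\tau)$ and $\delta\to0$. Sum Lemma 7 over $t_1K\le k<t_2K$, divide by $K$, and apply Fatou's lemma:
$$-2[\Phi_j(t_2,\tau)-\Phi_j(t_1,\tau)]\ge\int_{t_1}^{t_2}\big[H_{j\eta}(a_j(t,\tau)/\tau)-\omega(2\eta)\big]\,dt .$$
Let $\tau\uparrow1$ through these values. The left derivative of a convex function is left-continuous, so bounded convergence gives the same inequality at $\tau=1$. Hence, for almost every $t$,
$$-2\,\partial_t\Phi_j(t,1)\ge H_{j\eta}(a_j(t,1))-\omega(2\eta).\tag{9}$$

**4. Integration.** For almost every $t$, the function $\Phi$ and all the functions $\Phi_j(\cdot,1)$ are differentiable. If $j$ is active at such a $t$, then $\Phi-\Phi_j(\cdot,1)$ has a minimum there, so the two derivatives agree. By (9), the right side of (8) is therefore at most $-2\Phi'(t)+\omega(2\eta)$.

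The risks are bounded by $B$, so the reverse Fatou lemma gives
$$\limsup_K\frac1K\sum_{k=1}^K\log(1+R_k^{\pi_K})\le-2\Phi(1)+\omega(2\eta)\le s+\omega(2\eta).$$
Letting $J\to\infty$ and applying the reduction in Appendix A proves (a). □

### D.2 Every Permitted Plateau Occurs

Define
$$c(L,v)=\log(1+v)+\frac{1+L}{1+v}-1 .$$
We have $c(L,L)=\log(1+L)\le s$. Moreover, $c(L,v)<L+v$ for $v>0$, and $c(L,v)\to\infty$ as $v\to\infty$.

If $L>0$, choose $v\ge L$ with $c(L,v)=s$. If $L=0$, choose $v>s$ with $c(0,v)<s$. In both cases $q:=L+v>s$.

Put $L_n=L(1-n^{-1/8})$ and $v_n=q-L_n$. The function $\ell\mapsto c(\ell,q-\ell)$ has positive derivative on $[0,q]$. In both cases, therefore, there is $c_0>0$ with
$$c(L_n,v_n)\le s-c_0n^{-1/8}.\tag{10}$$

**The prior.** Let $e_0,e_1,(e_{n,j})$ be orthonormal. Give weight $w$ to $\sqrt s\,e_0$. Block $n\ge1$ consists of the equally weighted tasks
$$\sqrt{L_n}\,e_1+\sqrt{v_n}\,e_{n,j},\qquad1\le j\le2^n .$$
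The blocks share the remaining mass in proportion to $n^{-2}$. This prior satisfies Assumption A.

At length $k$, truncate the prior to finitely many blocks. Retain the first $k^2$, and enough others that the risk changes by at most $1/k$. Below, $\Lambda_k$ refers to the retained blocks alone, normalized to a probability measure.

**The marginal likelihood.** Let $\tau$ be fixed or equal to $\tau_k$. Given $\tau$ and $Xe_1$, the likelihood ratios in block $n$ are independent, identically distributed, and bounded by $e^{k\tau^2/2}$. Their mean is $\exp(kU_n(\tau)+O_P(\sqrt k))$, uniformly in $n$, where
$$U_n(\tau)=\frac{\tau^2}2-\frac12\log(1+v_n)-\frac{\tau^2+L_n}{2(1+v_n)} .$$
Block $k^2$ has $2^{k^2}$ tasks. By Chebyshev's inequality, its average likelihood ratio is at least half this mean with probability tending to one. Its prior mass is of order $k^{-4}$, so
$$\Lambda_k(\tau)\ge U_{k^2}(\tau)-O_P(k^{-1/2}).\tag{11}$$

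At $\tau=\tau_k$, equations (10) and (11) give
$$k\Lambda_k\ge-ks/2+c_0k^{3/4}/2-O_P(\sqrt k).$$
The closest task has log-likelihood ratio $-ks/2+O_P(\sqrt k)$, so its posterior mass tends to zero. As all tasks are bounded, it can be ignored when computing the limiting risk.

Let $U=\lim_nU_n$. For fixed $n_0$, the first $n_0$ blocks contribute $\exp(-kq/2+o_P(k))$ to $e^{k\Lambda_k}$. By conditional Markov's inequality, the others contribute at most $\exp(k\sup_{n>n_0}U_n(\tau)+o_P(k))$. Since $U(1)\ge-s/2>-q/2$, these bounds, (11) and (2) show that $\lambda_k\to U$ near 1.

The function $U$ is convex and $U'(1)=v/(1+v)$. Lemma 6(ii) gives $R_k^\pi\to q-v=L$. □

## E Proofs of Theorem 2 and Corollary 3

### E.1 Upper Bounds

The first bound is Lemma 4 with $p=1$, since $R_k^\pi\le\mathbb E\langle q\rangle$.

For the second, take any sequence of finite priors in $\mathcal P(s,w)$ with $q\le B$, and let $\tau=\tau_k$. Put $p=q/(1+q)$. For fixed $\mu\ge0$, define
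$$Y(\theta)=\tfrac12\log(1+q)-\tfrac12(\tau-\mu)^2p-\mu a .$$
A Gaussian integral shows that $\exp(k\tau a-|h|^2/2+kY)$ has conditional mean one given $\tau$, for every task. The posterior denominator is at least $w\exp(-ks/2-o_P(k))$. Hence $\langle e^{kY}\rangle\le\exp(ks/2+o_P(k))$.

It follows that $Y\le s/2+o(1)$ with $\mathbb E\langle\cdot\rangle$-probability tending to one. Since $\log(1+q)\ge p+p^2/2$, with such probability
$$p^2/2-\mu^2p+2\mu(p-a)\le s+o(1).$$
Taking $\mu=0$ gives $p\le\sqrt{2s}+o(1)$. Taking $\mu=(2s/3)^{1/4}$ and using $\mu^2p-p^2/2\le\mu^4/2$ gives $p-a\le\mu^3+o(1)$. Finally,
$$q-\nu(a)=\nu(p)-\nu(a)\le\min\Big\{\frac{(p-a)_+}{(1-p)^2},\ B+1\Big\}.$$
Lemma 6(i) and the reduction in Appendix A complete the proof of Theorem 2(a). □

### E.2 Tree Priors

Fix $v_1,\dots,v_n>0$ and $0<m_1\le\dots\le m_n\le1$. Define
$$T_l=1+\sum_{i>l}m_iv_i,\qquad\gamma_l=\frac{T_l}{T_{l-1}},\qquad\beta_0=\frac1{T_0},\qquad\beta_l=\gamma_l\beta_{l-1}+\frac{v_l}{T_{l-1}},$$
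$$\kappa_l=\tfrac12\big[m_l(\beta_{l-1}-\beta_l)-\log\gamma_l\big],\qquad\mathcal C=2\sum_l\kappa_l+\beta_n-1,\qquad\mathcal R=\sum_l(1-m_l)v_l .$$
Each $\kappa_l$ is nonnegative, being the per-coordinate relative entropy of the change of measure in the proof below.

Build a tree of depth $n$ in which each vertex at level $l-1$ has $N_l=\lceil\exp(k\kappa_l+k^{2/3})\rceil$ children. Assign mutually orthogonal vectors to the edges, with squared norm $v_l$ at level $l$. The task at a leaf is the sum of the vectors along its path. Let $\pi_k^{\rm tree}$ be uniform on the leaves.

**Lemma 8.** *For $\pi_k^{\rm tree}$ at length $k$, the risk tends to $\mathcal R$, and $\Lambda_k(\tau_k)\to-\mathcal C/2$ in probability.*

*Proof.* The residual at the root is $\tau\mathbf 1$. Given a residual $u$ at level $l-1$, its children have independent residuals $u'\sim\mathcal N(u,v_lI_k)$. We have
$$\mathbb E\,e^{-m_l|u'|^2/(2T_l)}=\gamma_l^{k/2}e^{-m_l|u|^2/(2T_{l-1})}.\tag{12}$$

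**1. Upper bound.** Let $Z_l(u)$ be the sum of $e^{-|\text{leaf residual}|^2/2}$ below a level-$l$ vertex with residual $u$. Set $S_n=1$ and $S_{l-1}=S_l(N_l\gamma_l^{k/2})^{1/m_l}$. Backward induction gives
$$\big(\mathbb EZ_{l-1}(u)^{m_l}\big)^{1/m_l}\le S_{l-1}e^{-|u|^2/(2T_{l-1})}.$$
Each step uses subadditivity of $z\mapsto z^{m_l}$, then Jensen's inequality with $m_l\le m_{l+1}$ when $l<n$, and then (12).

Now $k^{-1}\log S_0\to(\beta_0-\beta_n)/2$, and the logarithm of the number of leaves is $k\sum_l\kappa_l+o(k)$. Jensen's inequality yields
$$\limsup_k\lambda_k(\tau)\le U(\tau):=-\frac{\mathcal C}2+\frac{\tau^2-1}2\Big(1-\frac1{T_0}\Big).$$

**2. Lower bound at $\tau=1$.** Call a level-$l$ vertex *good* if its residual satisfies $\big||u|^2-kT_l\beta_l\big|\le C_l\sqrt k$. The constants $C_l$ are chosen successively. The root is good.

At a good vertex of level $l-1$, tilt the law of a child by the integrand in (12). The tilted law is $\mathcal N(\gamma_lu,\gamma_lv_lI_k)$. Because $\gamma_l^2T_{l-1}\beta_{l-1}+\gamma_lv_l=T_l\beta_l$, a sufficiently large $C_l$ makes the child good with tilted probability at least $1/2$. On that event, the density of the tilted law relative to the original law is
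$$\gamma_l^{-k/2}\exp\Big(\frac{m_l|u|^2}{2T_{l-1}}-\frac{m_l|u'|^2}{2T_l}\Big)=e^{k\kappa_l+O(\sqrt k)}.$$
Each child is therefore good with probability at least $e^{-k\kappa_l-O(\sqrt k)}$. By the choice of $N_l$, some child is good with probability tending to one.

After $n$ steps we obtain a good leaf. Its contribution alone gives $\Lambda_k(1)\ge-\mathcal C/2-o_P(1)$. By Step 1 and (2), $\lambda_k(1)\to U(1)$, and $\Lambda_k(\tau_k)\to U(1)$ in probability.

Since $U'(1)=1-1/T_0$, Lemma 6(ii) shows that the risk tends to $\sum_lv_l-(T_0-1)=\mathcal R$. □

### E.3 One Prior with Infinitely Many Peaks

Suppose that
$$\mathcal C<s<\sum_lv_l.\tag{13}$$
Give weight $w$ to $\sqrt s\,e_0$. Place trees for lengths $k_1<k_2<\cdots$ on mutually orthogonal subspaces, all orthogonal to $e_0$. Divide the remaining mass among them in proportion to $1,e^{-k_1^2},e^{-k_2^2},\dots$. The resulting prior satisfies Assumption A.

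Choose the lengths recursively, with $k_1\ge2$ and $k_i\ge k_{i-1}^3$. The closest task and the first $i-1$ trees form a finite set of tasks with $q\ge s$. We can therefore take $k_i$ so large that, with probability at least $1-1/i$, all their likelihood ratios are at most $e^{-k_i(s+\mathcal C)/4}$.

At length $k_i$, the later trees contribute $O(e^{-k_i^2})$ in expectation to the marginal likelihood ratio. Tree $i$ contributes $\exp(-k_i\mathcal C/2+o_P(k_i))$, by Lemma 8. Its posterior mass thus tends to one. All tasks are bounded, so $R^\pi_{k_i}\to\mathcal R$. Hence (13) implies $\Psi(s)\ge\mathcal R$.

### E.4 Choice of Parameters

**Small floor.** Take $n=1$, $v_1=\mu^2$ and $m_1=1-\mu$. Then $\mathcal R=\mu^3$. With $v=\mu^2-\mu^3$, substitution gives
$$\mathcal C=\log(1+v)-\frac v{1+v}+\frac{\mu^4+\mu^3v}{(1+v)^2}=\frac32\mu^4+O(\mu^5).$$
Fix $\zeta\in(0,1)$ and take $\mu=\zeta(2s/3)^{1/4}$. Condition (13) holds for small $s$, so $\Psi(s)\ge\zeta^3(2s/3)^{3/4}$. Letting $\zeta\uparrow1$ and using Theorem 2(a) proves the first asymptotic formula.

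**Large floor.** Fix $n\ge2$ and $c=1-n^{-2/3}$. For $\gamma\in(0,1/2]$, put
$$m_l=c^{\,n-l},\qquad T_l=\gamma^{\,l-n},\qquad v_l=(T_{l-1}-T_l)/m_l .$$
As $\gamma\to0$, we have $\beta_0\to0$ and $\beta_l\to1/m_l$ for $l\ge1$. Consequently
$$\mathcal C=\log T_0-1+(n-1)(c^{-1}-1)+o(1),\qquad\mathcal R\ge(1-\gamma)\frac{1-m_1}{m_1}\,T_0 .$$

The quantity $\mathcal C$ is continuous in $\gamma$ and tends to infinity as $\gamma\to0$. For large $s$, choose $\gamma$ with $\mathcal C=s-1/s$. Then $\gamma\to0$ as $s\to\infty$. Condition (13) holds because $\sum_lv_l\ge\mathcal R$ grows exponentially in $s$. Therefore
$$\liminf_{s\to\infty}\,[\log\Psi(s)-s]\ge1+\log(1-c^{\,n-1})-(n-1)(c^{-1}-1+\log c).$$
The right side is $1-O(n^{-1/3})$. Letting $n\to\infty$ and using Theorem 2(a) proves the second asymptotic formula. □

### E.5 Proof of Corollary 3

In both regimes of Appendix E.4, condition (13) holds and $\mathcal R/s\to\infty$. Fix $s$ and tree parameters for which $\mathcal R>As$. Take
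$$\pi=w\,\delta_{\sqrt s\,e_0}+(1-w)\,\pi_k^{\rm tree},$$
with the tree orthogonal to $e_0$. This prior satisfies Assumption A with $q=\sum_lv_l$, and it has $\log M=O(k)$. Since $\mathcal C<s$, Lemma 8 shows that the tree has posterior mass tending to one. Hence $R_k^\pi\to\mathcal R>As$. □
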